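\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{Two Time-Scale Stochastic Approximation without an O.D.E.\ Limit:\\
Jump Processes and the Divergence of Gradient Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two time-scale stochastic approximation algorithm is usually analyzed by replacing the noise with its mean and the faster iterate with its equilibrium. This leaves an o.d.e.\ for the slower iterate. We show that this o.d.e.\ can be the wrong limit when the Lipschitz constant of the recursions is an unbounded, integrable function of the noise, and we find the right limit.

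For linear recursions with step sizes $a(n)\ll b(n)$ and regenerative noise of tail index $\kappa\in(1,2)$, the slower iterate tracks a L\'evy process of affine maps. The o.d.e.\ acts at rate $a(n)$, and jumps of order one occur at rate $(a(n)b(n))^{\kappa/2}$. When the time-scales are far enough apart, the o.d.e.\ disappears from the limit.

This happens to off-policy gradient temporal difference learning with eligibility traces, under the standard Robbins--Monro conditions. With bounded noisy rewards, TDC($\lambda$) diverges on Baird's counterexample. It diverges almost surely, at a stretched exponential rate that we determine, on the $\theta\to2\theta$ problem and even on a problem with one state. GTD2($\lambda$) can converge to a point that is not an equilibrium of its globally stable o.d.e.
\end{abstract}

\section{Introduction}

\subsection{The o.d.e.\ method on two time-scales}
Consider the coupled iterations
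\[
\theta_{n+1}=\theta_n+a(n)h(\theta_n,w_n,Z_n),\qquad
w_{n+1}=w_n+b(n)g(\theta_n,w_n,Z_n),
\]
where both step-size sequences satisfy the Robbins--Monro conditions and $a(n)/b(n)\to0$. A standard choice is $a(n)=1/n$, $b(n)=n^{-2/3}$. The principle introduced by Borkar \cite{borkar97} is that $\theta_n$ follows an o.d.e.\ in which $w$ sits at its equilibrium. Karmakar and Bhatnagar \cite{kb,thesis} established it for controlled Markov noise on a compact space, assuming bounded iterates. Their application was TDC, one of the gradient temporal difference algorithms designed in \cite{sutton,maei} to remove the divergence of off-policy learning \cite{baird}.

\subsection{Motivation and related work}
Karmakar's thesis \cite{thesis} leaves open whether the two time-scale theory extends to a non-compact noise space and to a Lipschitz constant that depends on the state of the noise. The question is forced by its application. With eligibility traces, the coefficients of TDC($\lambda$) are proportional to the trace. The thesis covers $\gamma\lambda\rho_{\max}<1$, where $\rho_{\max}$ is the largest importance weight. Outside this range the trace is still integrable, but it can be unbounded and have infinite variance.

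Later work has extended the o.d.e.\ method in several directions. Yu \cite{yu} treats gradient TD for general $\lambda$, with the two time-scale iterates confined to bounded sets. Mahadevan, Chen, Liu and Zhang \cite{mclz} prove stability and convergence without projection, under a pathwise averaging hypothesis on the noise, and apply this to TDC($\lambda$). Vidyasagar \cite{vid} obtains stability when the noise has finite conditional variance. Borkar \cite{borkar24} allows the faster o.d.e.\ not to converge. In all of these works the limit is an o.d.e.\ or a differential inclusion built from the mean vector fields. We ask whether the mean vector fields always determine the limit.

\subsection{Highlights of the contributions}
A rough count shows why they may not. Suppose that the coefficients have size $z$ for a few consecutive steps. The first step moves $w$ by $bz$, and the next one moves $\theta$ by $abz^2$. This is of order one when $z\approx(ab)^{-1/2}$, which happens with frequency $(ab)^{\kappa/2}$ if the tail index is $\kappa$. For $a=b$ this frequency is negligible against the speed $a$ of the o.d.e., because $\kappa>1$. For $b\gg a$ it can dominate.

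\begin{enumerate}
\item We identify the limit of the slower iterate for general linear recursions, with no stability assumption (Theorem~\ref{t:main}). For $a(n)\propto n^{-\alpha}$ and $b(n)\propto n^{-\beta}$ there are three cases:
\begin{center}
\begin{tabular}{ll}
\toprule
Step sizes & Limit of the slower iterate\\
\midrule
$\kappa(\alpha+\beta)>2\alpha$ & the usual o.d.e.\\
$\kappa(\alpha+\beta)=2\alpha$ & the o.d.e.\ with Poisson jumps\\
$\kappa(\alpha+\beta)<2\alpha$ & a pure jump process\\
\bottomrule
\end{tabular}
\end{center}
If the limit process is contracting, its stationary law is the long-run law of the algorithm (Theorem~\ref{t:long}).
\item For gradient TD, $\kappa$ is the zero of a risk-sensitive cost. With noisy rewards, the algorithms are consistent in the first case and in neither of the others (Theorem~\ref{t:gtd}).
\item In the third case TDC($\lambda$) diverges on both test problems of \cite{thesis} (Theorems~\ref{t:baird} and~\ref{t:explode}). So no convergence theorem for the unprojected algorithm can cover all $\lambda$ and all Robbins--Monro step sizes with $a(n)/b(n)\to0$. GTD2($\lambda$) can converge to a wrong answer (Theorem~\ref{t:wrong}).
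\end{enumerate}

L\'evy processes are known to describe the magnified, vanishing error of single time-scale algorithms with infinite variance noise \cite{bmy}. Here no magnification is involved. Jumps determined by the shape of a whole burst also occur in the homogenization of deterministic fast--slow systems \cite{ckm}. Our proofs use the decoupling substitution of singular perturbation theory \cite{chang,kt}. For the trace they use the renewal approach of Kesten and Goldie \cite{kesten,goldie}; see \cite{saporta} for Markovian coefficients.

Section~\ref{s:def} gives the assumptions and states the general theorems, and Section~\ref{s:main} proves them. Section~\ref{s:gtd} treats gradient TD and Section~\ref{s:ex} the standard counterexamples. The Appendix lists the standard results that we use.

\section{Background, Problem Definition, and Assumptions}\label{s:def}

Norms are Euclidean or the induced operator norms. The letters $c,C$ denote positive constants that may change from line to line. In matrix products, later factors stand on the left.

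\subsection{Problem definition}
To write affine recursions linearly, put $x_n=(\theta_n,1)\in\R^{d+1}$. We study, from a time $n_0\ge1$ onwards,
\begin{align}
x_{n+1}&=x_n+a(n)\,[H_{11}(Z_n)x_n+H_{12}(Z_n)w_n],\label{e:slow}\\
w_{n+1}&=w_n+b(n)\,[H_{21}(Z_n)x_n+H_{22}(Z_n)w_n],\label{e:fast}
\end{align}
where the last rows of $H_{11}$ and $H_{12}$ vanish. The state-dependent Lipschitz constant is $L(z)=1+\sum_{i,j}\|H_{ij}(z)\|$. Our assumptions are as follows.

\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item The noise is regenerative: after a finite initial segment, $\{Z_n\}$ splits into i.i.d.\ cycles independent of that segment. We write $(Z_0,\dots,Z_{T-1})$ for a generic cycle. All moments of $T$ are finite, and $\bar T=ET$.
\item $H_{22}$ is bounded. For some $\kappa\in(1,2)$, the sum $S=\sum_{k<T}L(Z_k)$ satisfies $P(S>u)\le Cu^{-\kappa}$ for all $u>0$.
\item Let $\bar H_{ij}=\bar T^{-1}E\sum_{k<T}H_{ij}(Z_k)$ be the stationary means. The matrix $\bar H_{22}$ is Hurwitz.
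\item $a(n)=a_0n^{-\alpha}$ and $b(n)=b_0n^{-\beta}$, with $a_0,b_0>0$, $\frac12<\beta<\alpha\le1$, and
\[
\mu:=\min\{\alpha,\ \kappa(\alpha+\beta)/2\}<1.
\]
\end{enumerate}

\begin{remark}
A geometrically ergodic Markov chain with an accessible atom satisfies \textbf{(A1)}. In contrast with \cite{kb}, the noise space need not be compact and the iterates are not assumed bounded. The condition $\mu<1$ is automatic when $\alpha<1$.
\end{remark}

The o.d.e.\ predicted by the usual argument is
\begin{equation}\label{e:ode}
\dot x=\Delta x,\qquad \Delta=\bar H_{11}-\bar H_{12}\bar H_{22}^{-1}\bar H_{21}.
\end{equation}
Define
\[
\eps(n)=\sqrt{a(n)b(n)},\quad \eta(n)=\sqrt{a(n)/b(n)},\quad
\sigma(n)=a(n)+\eps(n)^\kappa,\quad \ell=\lim_n\frac{a(n)}{\sigma(n)}.
\]
Then $\sigma(n)\asymp n^{-\mu}$. The three rows of the table correspond to $\ell=1$, $0<\ell<1$ and $\ell=0$. We shall often use
\begin{equation}\label{e:orders}
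a=\eta\eps,\qquad \eps=\eta b,\qquad b^2=o(\sigma),\qquad \sigma=o(b),\qquad 1/\sigma=o(n).
\end{equation}

\subsection{The limiting process}
For a cycle and $\eps>0$, let
\begin{equation}\label{e:J}
N(\eps)=\prod_{k<T}\begin{pmatrix}I&\eps H_{12}(Z_k)\\ \eps H_{21}(Z_k)&I\end{pmatrix},
\end{equation}
and let $J(\eps)$ be the upper left block of $N(\eps)$. The matrix $J(\eps)$ represents an affine map of $\theta$. On matrices different from $I$, define the measure
\[
\nu_\eps=\bar T^{-1}\eps^{-\kappa}P(J(\eps)\in\cdot\,).
\]
We write $\nu_\eps\to\nu$ if $\int f\,d\nu_\eps\to\int f\,d\nu$ for every bounded continuous $f$ that vanishes near $I$. Let $\mathcal N$ be the set of limit points as $\eps\to0$.

\begin{lemma}\label{l:nu}
Uniformly in $\eps$,
\begin{equation}\label{e:nu}
\int_{\|J-I\|\le u}\|J-I\|\,d\nu_\eps\le Cu^{1-\kappa/2}\ \ (u\le1),\qquad
\nu_\eps(\|J-I\|>u)\le \frac{C}{\log^\kappa(1+u)}\ \ (u\ge1).
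\end{equation}
Every sequence $\eps\to0$ has a subsequence along which $\nu_\eps$ converges, and every $\nu\in\mathcal N$ satisfies bounds of the same form. If $\nu_\eps\to\nu$ and $\eps'/\eps\to1$, then $\nu_{\eps'}\to\nu$.
\end{lemma}
\begin{proof}
Only terms of even order in \eqref{e:J} contribute to $J$, so $\|J-I\|\le\cosh(\eps S)-1$. By \textbf{(A2)}, $\nu_\eps(\|J-I\|>u)\le C(\operatorname{arcosh}(1+u))^{-\kappa}$. This gives \eqref{e:nu}. Prohorov's theorem and a diagonal argument give the subsequence. The last claim follows from \textbf{(A2)} and $\|J(\eps)-J(\eps')\|\le|\eps-\eps'|Se^{\max(\eps,\eps')S}$.
\end{proof}

For $\nu\in\mathcal N$, let $\{(u,J_u)\}$ be a Poisson point process of intensity $(1-\ell)\,du\,\nu(dJ)$. By \eqref{e:nu}, $\sum_{u\le t}\|J_u-I\|<\infty$ a.s. Hence
\begin{equation}\label{e:Phi}
\Phi_t=I+\ell\int_0^t\Delta\Phi_u\,du+\sum_{u\le t}(J_u-I)\Phi_{u-}
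\end{equation}
has a unique solution. We write $\Phi_t(\theta,1)=(\Gamma_t\theta+\vartheta_t,1)$.

Let $r(k)$ be the first time $\ge k$ at which a cycle starts. For $k\ge n$, let $\Psi(k,n)$ be the random matrix that takes $(x_n,\eta(n)w_n)$ to $(x_k,\eta(n)w_k)$. Our main result is the following.

\begin{theorem}[Slower time-scale limit]\label{t:main}
Assume \textbf{(A1)--(A4)}. Let $n\to\infty$ along a sequence with $\nu_{\eps(n)}\to\nu$, and let a cycle start at time $n$. If $\sigma(n)(k-n)\to t>0$, then
\[
\Psi(k,n)\ \Rightarrow\ \begin{pmatrix}\Phi_t&0\\0&0\end{pmatrix},
\]
jointly for any finite number of such sequences $k=k(n)$. The same holds with $r(k)$ in place of $k$. In particular, if $\theta_n=\theta$ and $w_n=O(1/\eta(n))$, then $\theta_{n+\lfloor t/\sigma(n)\rfloor}$ converges to $\Gamma_t\theta+\vartheta_t$ in finite-dimensional distributions.
\end{theorem}

\begin{theorem}[Long-run law]\label{t:long}
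Assume \textbf{(A1)--(A4)}, and suppose that for some $\tau>0$ we have $E\log\|\Gamma_\tau\|<0$ for every $\nu\in\mathcal N$. Then each limit process has a unique stationary law $\varpi_\nu$ on $\R^d$. For every initial condition, $\{\theta_n\}$ is tight, and $\theta_n\Rightarrow\varpi_\nu$ along any sequence with $\nu_{\eps(n)}\to\nu$.
\end{theorem}

When $\ell=1$ we have $\Phi_t=e^{t\Delta}$, which gives the following.

\begin{corollary}\label{c:ode}
Assume \textbf{(A1)--(A4)} and $\kappa(\alpha+\beta)>2\alpha$. If the o.d.e.\ \eqref{e:ode} for $\theta$ has a globally asymptotically stable equilibrium $\theta^*$, then $\theta_n\to\theta^*$ in probability.
\end{corollary}

\begin{remark}
For gradient TD, $\mathcal N$ is a single measure in the irreducible non-lattice case (Lemma~\ref{l:unique}). The standard counterexamples are lattice. There $\mathcal N$ is a one-parameter family, and subsequences are needed.
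\end{remark}

\section{Main Results}\label{s:main}

The proof of Theorem~\ref{t:main} works cycle by cycle with the scaled faster iterate $v=\eta w$. This variable becomes of order one only after a large cycle, and it decays long before the next one. Each large cycle therefore acts on $x$ through the block $J$ alone. The remaining cycles average out to the o.d.e.

Fix $\tau>0$ and $\kappa'\in(1,\kappa)$, and let a cycle start at a large time $n$. We write $a,b,\eps,\eta,\sigma$ for the values at $n$. Number the cycles $i=0,1,\dots$, and let $\mathcal G_i$ be generated by those before cycle $i$. Let $i^*\le\lceil\tau/\sigma\rceil$ be the number of cycles that start before time $n+\tau/\sigma$. Note that $\{i<i^*\}\in\mathcal G_i$. All estimates for cycle $i$ are made on this event, and constants may depend on $\tau$.

The vector $y(k)=(x_k,\eta w_k)$ satisfies $y(k+1)=(I+D_k)y(k)$, where
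\[
D_k=\begin{pmatrix}a(k)H_{11}(Z_k)&a(k)\eta^{-1}H_{12}(Z_k)\\ b(k)\eta H_{21}(Z_k)&b(k)H_{22}(Z_k)\end{pmatrix}.
\]
Until the end of the proof of Theorem~\ref{t:main}, $y_i=(x_i,v_i)$ denotes its value at the start of cycle $i$, and $\|y_0\|\le1$. Let $T_i,S_i,N_i,J_i$ be the quantities $T,S,N(\eps),J(\eps)$ of cycle $i$. With $k$ ranging over this cycle, put
\[
M_i=\prod_k(I+D_k),\qquad B_i=\sum_kD_k,\qquad q_i=\eps S_i+bT_i\sup_z\|H_{22}(z)\|.
\]

\begin{lemma}[One cycle]\label{l:cycle}
\begin{enumerate}[label=(\roman*)]
\item $\|M_i\|,\|N_i\|\le e^{q_i}$. If $q_i\le1$, then $\|M_i-I-B_i\|\le q_i^2$ and $\|J_i-I\|\le q_i^2$.
\item $P(q_i>u)\le C\eps^\kappa u^{-\kappa}+Cb^2u^{-2}$ and $E[q_i^2;q_i\le u]\le C\eps^\kappa u^{2-\kappa}+Cb^2$. Also $E[q_i^{\kappa'};q_i>1]\le C\sigma$.
\item For fixed $u>0$,
\[
E[B_i\one_{\{q_i\le u\}}\mid\mathcal G_i]=\bar T\begin{pmatrix}a(\bar H_{11}+o(1))&\eps(\bar H_{12}+o(1))\\ \eps(\bar H_{21}+o(1))&b(\bar H_{22}+o(1))\end{pmatrix},
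\]
where the $o(1)$ terms are bounded by a deterministic null sequence.
\item $E\max_{i<i^*}q_i^{\kappa'}\le C$, and $\max_{i<i^*}\|M_i-N_i\|\to0$ in probability.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\sum_k\|D_k\|\le q_i$, so (i) follows by expanding the products. Part (ii) follows from \textbf{(A2)}, $ET^2<\infty$ and \eqref{e:orders}.

In cycle $i$, the ratios $a(k)/a$ and $b(k)/b$ differ from $1$ by at most $\omega_i=\min\{1,(\tau/\sigma+T_i)/n\}$. The relative errors in (iii) are therefore at most $E[S_i(\omega_i+\one_{\{q_i>u\}})]$. This tends to zero by dominated convergence.

The first claim of (iv) follows from (ii). By \eqref{e:tele},
\[
\|M_i-N_i\|\le e^{q_i}\big((\eta+\omega_i)q_i+CbT_i\big).
\]
Finally $E\max_{i<i^*}(bT_i)^2\le Cb^2/\sigma\to0$, which also gives $\max_i\omega_i\to0$ in probability.
\end{proof}

The iterates need not have finite moments, so we estimate their logarithm. By \textbf{(A3)} there is a positive definite $Q$ with $Q\bar H_{22}+\bar H_{22}^TQ=-I$.

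\begin{lemma}[Growth over a window]\label{l:growth}
Uniformly in large $n$,
\[
E\max_k\big(\log(1+\|y(k)\|)\big)^{\kappa'}\le C,\qquad
E\sum_{i<i^*}\frac{\|v_i\|^2}{1+\|y_i\|^2}\le\frac Cb,
\]
where $k$ ranges from $n$ to the start of cycle $i^*$.
\end{lemma}
\begin{proof}
Let $W(y)=1+\|x\|^2+v^TQv$. On $\{q_i\le1\}$ we have $W(y_{i+1})-W(y_i)=\langle\nabla W(y_i),B_iy_i\rangle+O(q_i^2\|y_i\|^2)$. Lemma~\ref{l:cycle} and $\eps^2=ab$ give
\begin{align}
E[(W(y_{i+1})-W(y_i))\one_{\{q_i\le1\}}\mid\mathcal G_i]
&\le C\sigma\|y_i\|^2+C\eps\|x_i\|\|v_i\|-\tfrac b2\|v_i\|^2\notag\\
&\le C\sigma\|y_i\|^2-\tfrac b4\|v_i\|^2.\label{e:drift}
\end{align}
Now $\log W(y_{i+1})-\log W(y_i)\le\zeta_i'+\zeta_i''$, where
\[
\zeta_i'=\Big(\frac{W(y_{i+1})}{W(y_i)}-1\Big)\one_{\{q_i\le1\}},\qquad \zeta_i''=Cq_i\one_{\{q_i>1\}}.
\]
By \eqref{e:drift}, $E[\zeta_i'+\zeta_i''\mid\mathcal G_i]\le C\sigma-b\|v_i\|^2/(4W(y_i))$. Summing over $i<i^*$ and using $\log W\ge0$ proves the second claim.

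For the first claim, the partial sums of these conditional means are at most $C$. Also $E|\zeta_i'|^2\le C\sigma$ and $E|\zeta_i''|^{\kappa'}\le C\sigma$. Applying \eqref{e:vbe} to the two centred sums bounds $\max_{i\le i^*}\log W(y_i)$ in $L^{\kappa'}$. Inside cycle $i$ we have $\|y(k)\|\le e^{q_i}\|y_i\|$, and Lemma~\ref{l:cycle}(iv) completes the proof.
\end{proof}

\begin{lemma}[Faster time-scale]\label{l:fast}
If $\sigma(k-n)\to t\in(0,\tau)$, then $\eta w_{r(k)}\to0$ in probability.
\end{lemma}
\begin{proof}
Consider the cycles that start in the last $\lceil(b\sigma)^{-1/2}\rceil$ steps before $k$. Their number is $o(1/\sigma)$, so with probability tending to one they all have $q_i\le1$. By \textbf{(A1)}, their number multiplied by $b$ tends to infinity in probability. By Lemma~\ref{l:growth}, $b\sum_{i<i^*}\|v_i\|^2$ is tight. So for any $\delta>0$, with probability tending to one, one of these cycles starts with $v_i^TQv_i\le\delta$.

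Follow $v_i^TQv_i$ from the first such cycle up to time $r(k)$. Freeze it at the start of any cycle with $q_i>1$ or $\|y_i\|>K$. The computation \eqref{e:drift} also holds with $v^TQv$ in place of $W$. The final value of the frozen process therefore has mean at most $\delta+CK^2\sqrt{\sigma/b}$. Use Markov's inequality, and let $n\to\infty$, $\delta\to0$ and $K\to\infty$, in this order.
\end{proof}

\begin{lemma}[Tracking lemma]\label{l:track}
Let $\Xi_i=J_i-I+a\bar T\Delta$. Then
\[
\max_{j\le i^*}\Big\|x_j-\prod_{i<j}(I+\Xi_i)\,x_0\Big\|\to0\quad\text{in probability.}
\]
\end{lemma}
\begin{proof}
Stop all sums at the first $i$ with $\|y_i\|>K$ or $i=i^*$. By Lemma~\ref{l:growth}, the first alternative has small probability for large $K$, uniformly in $n$. Constants below may depend on $K$. The same lemma and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:vsum}
E\sum_i\|v_i\|^2\le C/b,\qquad E\sum_i\|v_i\|\le C(b\sigma)^{-1/2}.
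\end{equation}
Let $\Lambda y=x-\eta\bar H_{12}\bar H_{22}^{-1}v$, and fix $u\in(0,1)$. Then $\Lambda(y_{i+1}-y_i)-\Xi_ix_i=\varrho_i^{(1)}+\varrho_i^{(2)}+\varrho_i^{(3)}$, where
\begin{align*}
\varrho_i^{(1)}&=\one_{\{q_i>u\}}\,[\Lambda(M_i-I)y_i-(J_i-I)x_i],\\
\varrho_i^{(2)}&=\one_{\{q_i\le u\}}\,[\Lambda(M_i-I-B_i)y_i-(J_i-I)x_i],\\
\varrho_i^{(3)}&=\one_{\{q_i\le u\}}\,\Lambda B_iy_i-a\bar T\Delta x_i.
\end{align*}

Since $J_i$ is the upper left block of $N_i$,
\[
\|\varrho_i^{(1)}\|\le C\one_{\{q_i>u\}}\big(\|M_i-N_i\|+e^{q_i}(\eta+\|v_i\|)\big).
\]
The number of cycles with $q_i>u$ is tight, and so is $\max_iq_i$. As $q_i$ is independent of $\mathcal G_i$, \eqref{e:vsum} gives $E\sum_i\one_{\{q_i>u\}}\|v_i\|\le C_u\sqrt{\sigma/b}\to0$. With Lemma~\ref{l:cycle}(iv), it follows that $\sum_i\|\varrho_i^{(1)}\|\to0$ in probability.

By Lemma~\ref{l:cycle}(i) and (ii), $E\sum_i\|\varrho_i^{(2)}\|\le Cu^{2-\kappa}+o(1)$.

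For the third term we use Lemma~\ref{l:cycle}(iii). Because $\eta b=\eps$, the leading coefficient of $v_i$ cancels. Because $\eta\eps=a$, the leading coefficient of $x_i$ is $a\bar T\Delta$. Thus
\[
\|E[\varrho_i^{(3)}\mid\mathcal G_i]\|\le o(1)\,(a+\eps\|v_i\|).
\]
By \eqref{e:vsum}, the sum of these bounds has mean $o(1)(a/\sigma+\sqrt{a/\sigma})\to0$. Moreover,
\[
\|\Lambda B_iy_i\|\le CS_i(a+\eps\|v_i\|)\le Cq_i(\eta+\|v_i\|).
\]
The martingale part of $\sum_i\varrho_i^{(3)}$ therefore has second moment at most $C\sigma E\sum_i(\eta^2+\|v_i\|^2)\le C(\eta^2+\sigma/b)$. By Doob's inequality its maximum tends to zero in probability.

Let $n\to\infty$, then $u\to0$, then $K\to\infty$. Since $\|\Lambda y_j-x_j\|\le C\eta\|y_j\|$, we obtain
\[
\max_{j\le i^*}\Big\|x_j-x_0-\sum_{i<j}\Xi_ix_i\Big\|\to0\quad\text{in probability.}
\]
By \eqref{e:nu}, $\sum_{i<i^*}\|\Xi_i\|$ is tight. The discrete Gronwall inequality gives the claim.
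\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take $\tau$ larger than all the times $t$ considered. The $J_i$ are i.i.d., and
\[
(\sigma\bar T)^{-1}P(J_i\in\cdot\,)=(\eps^\kappa/\sigma)\,\nu_\eps\to(1-\ell)\nu.
\]
Fix $u$ with $\nu(\|J-I\|=u)=0$. The points $(i\sigma\bar T,J_i)$ with $\|J_i-I\|>u$ converge to the corresponding Poisson points, which are finite in number on bounded intervals. Replace all other $J_i$ by $I$. The products $\prod_{i<t/(\sigma\bar T)}(I+\Xi_i)$ then converge, jointly in finitely many $t$, to the solution of \eqref{e:Phi} with its small jumps removed. By \eqref{e:nu} and \eqref{e:tele}, the effect of this removal on either side tends to zero in probability as $u\to0$, uniformly in $n$. So the full products converge to $\Phi_t$.

The number of cycles between $n$ and $r(k)$, multiplied by $\sigma\bar T$, tends to $t$ in probability. We may use this random index, since by \eqref{e:nu} the sum of $\|\Xi_i\|$ over any prescribed $\delta/\sigma$ indices is small in probability when $\delta$ is small. Applying Lemmas~\ref{l:fast} and~\ref{l:track} to each basis vector $y_0$ proves the theorem at time $r(k)$.

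Finally, summing over the possible starting times of a cycle gives
\begin{equation}\label{e:straddle}
P(\text{$k$ lies in a cycle with }S>u)\le E[T;S>u].
\end{equation}
The same holds with $T$ in place of $S$. The right side tends to zero as $u\to\infty$. Hence the product of the steps from $k$ to $r(k)$ tends to $I$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:long}]
\emph{Contraction over one window.} Let $k^-=k-\lceil\tau/\sigma(k)\rceil$, and suppose that a cycle starts at $n'\in[k^-,k^-+k^{1/4}]$. Let $\Psi=\Psi(r(k),n')$. Delete the row and column of the constant coordinate to obtain $\Psi^0$. For $K\ge1$ put
\[
\zeta=\log\big(\|\Psi^0\|+\|\Psi\|/K\big).
\]
Since $\|\Psi\|\ge1$, Lemma~\ref{l:growth} shows that $\zeta$ is bounded in $L^{\kappa'}$ for fixed $K$.

We claim that for some $K$, $E\zeta\le-1/K$ for all $k\ge K$ and all such $n'$. Otherwise choose a violating pair $(k,n')$ for each integer $K$, and pass to a subsequence with $\nu_{\eps(n')}\to\nu$. The variable $\zeta$ decreases in $K$. Theorem~\ref{t:main} and uniform integrability then give $E\log(\|\Gamma_\tau\|+\|\Phi_\tau\|/K_0)\ge0$ for every $K_0$, and these expectations are finite. Letting $K_0\to\infty$ contradicts the hypothesis.

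\emph{Tightness.} Fix a large $n_1$. For $n\ge2n_1$, form the grid $k_0<\dots<k_m=n$ with $k_{j-1}=k_j^-$ and $n_1\le k_0<2n_1$. Let
\[
U_j=\log^+\big(\|(\theta_l,\eta(l)w_l)\|/K\big),\qquad l=r(k_j).
\]
Since $\eta$ is decreasing, $U_j\le(U_{j-1}+\zeta_j)^+$, where $\zeta_j$ is the variable $\zeta$ of the $j$th window. Therefore
\[
U_m\le U_0+\max_{0\le i\le m}\sum_{i<j\le m}\zeta_j .
\]
Replace $\zeta_j$ by $-1$ whenever the initial segment is not over at $k_{j-1}$, or $r(k_{j-1})>k_{j-1}+k_{j-1}^{1/4}$. By \eqref{e:straddle} and \textbf{(A1)}, the probability of any replacement tends to zero as $n_1\to\infty$, uniformly in $n$. The new variables have conditional means at most $-1/K$ and bounded conditional $\kappa'$th moments. Group the indices by the dyadic size of $m-i$ and apply \eqref{e:vbe}. This gives
\[
P\Big(\max_i\sum_{i<j\le m}\zeta_j>u\Big)\le C\sum_{l\ge0}\frac{2^l}{(u+2^{l-1}/K)^{\kappa'}},
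\]
which tends to zero as $u\to\infty$. The variable $U_0$ is one of finitely many fixed random variables. Hence the vectors $(\theta_l,\eta(l)w_l)$ at the times $l=r(n)$ are tight.

\emph{The limit.} Let $\nu_{\eps(n)}\to\nu$, fix $t$, and put $n'=r(n-\lceil t/\sigma(n)\rceil)$. The overshoot in this definition is tight, and $\nu_{\eps(n')}\to\nu$ by Lemma~\ref{l:nu}. Apply Theorem~\ref{t:main} conditionally on the past at time $n'$. Every subsequence then has a further one along which $\theta_n\Rightarrow\Gamma_t\Theta+\vartheta_t$. Here $\Theta$ is independent of $\Phi_t$, and its law belongs to a tight family that does not depend on $t$.

By the hypothesis and the law of large numbers, $\Gamma_t\to0$ in probability. So any limit law of $\theta_n$ along our sequence is the limit of the law of $\vartheta_t$ as $t\to\infty$. Call it $\varpi_\nu$. The limit process converges to $\varpi_\nu$ from every initial law, so $\varpi_\nu$ is its unique stationary law. Tightness of the whole sequence follows from Lemma~\ref{l:nu}.
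\end{proof}

\section{Application to Off-Policy Temporal Difference Learning}\label{s:gtd}

\subsection{Background and description of the algorithms}
Let $(X_n,A_n)$ be the trajectory of a finite MDP with kernel $\mathsf p$ under a behaviour policy $\pi_b>0$, with $\{X_n\}$ irreducible. The rewards are $R_n=\bar r(X_n,A_n,X_{n+1})+\xi_n$, where the $\xi_n$ are bounded, i.i.d.\ and independent of the trajectory. We call the rewards \emph{noisy} if $\xi_n$ is not constant. Let $\pi$ be the target policy, $\phi_n=\phi(X_n)\in\R^d$ the features, and $\gamma,\lambda\in(0,1)$. Put
\[
\rho_n=\frac{\pi(A_n|X_n)}{\pi_b(A_n|X_n)},\qquad e_n=\rho_n(\phi_n+\gamma\lambda e_{n-1}),\qquad
\delta_n(\theta)=R_n+(\gamma\phi_{n+1}-\phi_n)^T\theta,
\]
with the trace started at zero. The algorithms \cite{maei,yu} are
\begin{align*}
\text{TDC($\lambda$):}&& \theta_{n+1}&=\theta_n+a(n)[\delta_n(\theta_n)e_n+(e_n^Tw_n)\psi_n], &\psi_n&=-\gamma(1-\lambda)\phi_{n+1},\\
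\text{GTD2($\lambda$):}&& \theta_{n+1}&=\theta_n+a(n)(e_n^Tw_n)\psi_n, &\psi_n&=\phi_n-\gamma\phi_{n+1},
\end{align*}
and both use
\[
w_{n+1}=w_n+b(n)[\delta_n(\theta_n)e_n-\phi_n\phi_n^Tw_n].
\]
TDC($\lambda$) is also called GTD($\lambda$). Let $\Sigma$, $A$ and $\bar b$ be the stationary means of $\phi_n\phi_n^T$, $e_n(\phi_n-\gamma\phi_{n+1})^T$ and $e_nR_n$. The trace recursion gives $A=\Sigma-\gamma(1-\lambda)E[e_n\phi_{n+1}^T]$. So for both algorithms \eqref{e:ode} reads
\[
\dot\theta=A^T\Sigma^{-1}(\bar b-A\theta).
\]
When $A$ is non-singular, $\theta^*=A^{-1}\bar b$ is globally asymptotically stable.

Write $m_n=\gamma\lambda\rho_n$. We assume the following.
\begin{enumerate}[label=\textbf{(B\arabic*)}]
\item The target policy gives probability zero to some action in some state.
\item $\Sigma$ is non-singular, and there is a vector $\theta^+$ with $\phi(s)^T\theta^+>0$ for all states $s$.
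\item For some $\kappa\in(1,2)$, the multiplicative Poisson equation $E[m_0^\kappa V(X_1)\mid X_0=s]=V(s)$ has a strictly positive solution $V$.
\end{enumerate}

\begin{remark}\label{r:risk}
Deterministic target policies satisfy \textbf{(B1)}, and a constant feature supplies $\theta^+$. If the target chain is irreducible, let $\chi(u)$ be the logarithm of the Perron--Frobenius eigenvalue of the matrix $E[m_0^u;X_1=s'\mid X_0=s]$. This is the risk-sensitive cost, as studied in \cite{thesis}, of the running cost $u\log m_n$. It is convex, and $\chi(1)=\log\gamma\lambda<0$. Thus \textbf{(B3)} holds exactly when $\chi(2)>0$, and $\kappa$ is the zero of $\chi$ in $(1,2)$.
\end{remark}

\begin{theorem}[Gradient TD with traces]\label{t:gtd}
Assume \textbf{(B1)--(B3)} and \textbf{(A4)}. Then Theorems~\ref{t:main} and~\ref{t:long} apply to both algorithms. Suppose further that $A$ is non-singular and the rewards are noisy. Then, for every initial condition,
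\[
\theta_n\to\theta^*\text{ in probability}\quad\Longleftrightarrow\quad\kappa(\alpha+\beta)>2\alpha.
\]
If the inequality fails, no subsequence of $\theta_n$ converges in probability to a constant.
\end{theorem}

\subsection{The jump measure}
Fix a non-empty set of state--action pairs that have target probability zero and a common transition law. A single pair will do. End a cycle whenever one of these pairs is used. At that step $e_n=0$, and the coefficients do not involve $X_{n+1}$. So \textbf{(A1)} holds, with $Z_n$ the tuple of coefficients and with exponential tails for $T$. Also $H_{22}=-\phi_n\phi_n^T$ is bounded and \textbf{(A3)} holds. The next lemma gives \textbf{(A2)}.

Let $\Pi_k=m_0\cdots m_{k-1}$, $Y_j=1+\sum_{k\ge j}m_j\cdots m_k$, and $S^{(k)}=\sum_{k\le j<T}Y_j$.

\begin{lemma}\label{l:tail}
For every initial state and $u\ge1$,
\[
cu^{-\kappa}\le P(\sup_k\Pi_k>u)\le P(Y_0>u)\le Cu^{-\kappa}.
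\]
Moreover $S\le CS^{(0)}$, and $P(S^{(k)}>u)\le c_ku^{-\kappa}$ with constants $c_k\to0$.
\end{lemma}
\begin{proof}
Given the past and $X_k$, the mean of $m_k$ is $\gamma\lambda<1$. Hence $\Pi_k\to0$ a.s., and $\sum_{l\ge k}\Pi_l$ has conditional mean $\Pi_k/(1-\gamma\lambda)$. By \textbf{(B3)}, $V(X_k)\Pi_k^\kappa$ is a martingale. It is bounded by $Cu^\kappa$ up to the first time $k_u$ at which $\Pi_k>u$. Optional stopping gives $P(k_u<\infty)\asymp u^{-\kappa}$. Consequently
\[
\sum_kP(\Pi_k>u)\le u^{-1}E\sum_{k\ge k_u}\Pi_k\le Cu^{-\kappa}.
\]
This also holds for $u<1$, by Markov's inequality. It follows that
\[
E\Big(\sum_{k<k_u}\Pi_k\Big)^2\le\frac2{1-\gamma\lambda}\sum_kE[\Pi_k^2;\Pi_k\le u]\le Cu^{2-\kappa}.
\]
Chebyshev's inequality now gives the bound on $Y_0$.

Within a cycle, $\|e_k\|\le C\sum_{j\le k}m_j\cdots m_k$, so $S\le CS^{(0)}$. If $S^{(k)}>u$, then $Y_j>u/(2(j+1)^2)$ for some $k\le j<T$. The event $\{j<T\}$ is determined before step $j$. We may therefore take $c_k=C\sum_{j\ge k}(j+1)^{2\kappa}P(T>j)$.
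\end{proof}

In a large burst the trace is essentially a growing multiple of a fixed vector. If its scaled norms are $y_k$, the product \eqref{e:J} reduces to
\begin{equation}\label{e:burst}
\theta_{k+1}=\theta_k+y_kv_k\psi_k,\qquad v_{k+1}=v_k+y_k\delta_k(\theta_k),
\end{equation}
with a scalar $v$ started at zero. Let $J^\circ(s,y)$ be the map from the initial to the final $\theta$ when $X_0=s$ and $y_k=y\Pi_{k+1}$.

\begin{lemma}\label{l:unique}
Suppose that the target chain is irreducible, and that the values of $\log\Pi_k$ along its closed paths do not all lie in a discrete subgroup of $\R$. Then $\nu_\eps$ converges as $\eps\to0$.
\end{lemma}
\begin{proof}
Let $f$ be bounded, Lipschitz and zero near $I$. By Lemma~\ref{l:nu}, it suffices to show that $\eps^{-\kappa}Ef(J(\eps))$ converges.

First consider $g(s,t)=e^{\kappa t}Ef(J^\circ(s,e^{-t}))/V(s)$. By Lemma~\ref{l:tail}, $|g(s,t)|\le C\min(1,e^{\kappa t})$. Let $\tilde E$ refer to the twisted chain, whose transition probabilities are multiplied by $m_0^\kappa V(X_1)/V(X_0)$. It is irreducible. The stationary mean of $\log m_0$ under it is $\chi'(\kappa)$, which is positive by Remark~\ref{r:risk}. Let $J'$ be $J^\circ$ with its first step omitted. Then
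\[
g(s,t)=\tilde E_s\,g(X_1,t-\log m_0)+z(s,t),\qquad z(s,t)=\frac{e^{\kappa t}}{V(s)}E[f(J^\circ)-f(J')].
\]
With $y=e^{-t}$ we have $\|J^\circ-J'\|\le Cye^{CyY_0}$, and both values of $f$ vanish unless $yY_0\ge c$. Splitting according to whether $CyY_0\le t/2$ gives $|z(s,t)|\le C(e^{-t/2}+t^{-\kappa})$ for $t\ge1$. Also $|z(s,t)|\le Ce^{\kappa t}$, and $z$ is continuous in $t$. As $\kappa>1$, it is directly Riemann integrable. Iterating the equation yields $g(s,t)=\tilde E_s\sum_kz(X_k,t-\log\Pi_k)$. By the Markov renewal theorem, $g(s,t)$ converges as $t\to\infty$.

Now fix $k\ge1$. Define $J^{(k)}$ like $J(\eps)$, with $e_j$ replaced by $0$ for $j<k$ and by $m_k\cdots m_je_{k-1}$ for $k\le j<T$. Given the first $k$ steps, on $\{T>k\}$, it has the law of $J^\circ(X_k,\eps\|e_{k-1}\|)$. The pair $(X_k,e_{k-1})$ takes finitely many values, so $\eps^{-\kappa}Ef(J^{(k)})$ converges. By \eqref{e:tele},
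\[
\|J(\eps)-J^{(k)}\|\le C\eps(C_k+S^{(k)})\,e^{C\eps S^{(0)}}.
\]
Again both values of $f$ vanish unless $\eps S^{(0)}\ge c$. Separating the events $\eps S^{(0)}>K$ and $\eps S^{(k)}>\delta$, we get
\[
\limsup_{\eps\to0}\eps^{-\kappa}E|f(J(\eps))-f(J^{(k)})|\le C\big(K^{-\kappa}+c_k\delta^{-\kappa}+\delta e^{CK}\big).
\]
Let $k\to\infty$, $\delta\to0$ and $K\to\infty$, in this order.
\end{proof}

The \emph{symmetrized problem} has the same states and actions, and rewards $\xi_n-\xi_n'$, where $\{\xi_n'\}$ is an independent copy of $\{\xi_n\}$.

\begin{lemma}\label{l:nondeg}
If the rewards are noisy, every limiting jump measure of the symmetrized problem gives positive mass to the affine maps that move the origin.
\end{lemma}
\begin{proof}
Let $D=\sum_{j\ge0}\Pi_{j+1}\psi_j$. This sum ends at the first zero importance weight. Draw $X_0$ from the stationary law of a closed class of the target chain. Changing measure to the target policy shows that $ED$ is a non-zero multiple of $E\phi(X_0)$, which is non-zero by \textbf{(B2)}. So each closed class contains a state from which some finite path, ending in a zero weight, has $D\ne0$. From every state, fix a path with positive weights to such a state, and continue it by such a finite path.

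Fix a small $u>0$. By \textbf{(B2)}, $\|e_k\|\ge c\Pi_{k+1}$. By Lemma~\ref{l:tail}, $\eps\|e_k\|$ exceeds $u$ during a cycle with probability at least $c(\eps/u)^\kappa$. After the first such step, the fixed path is followed with probability at least $c$. Let $k$ be the step just before its second part. For small $\eps$ we have $cu\le\eps\|e_k\|\le Cu$. The rest of the cycle after the zero weight contributes a factor to \eqref{e:J} that tends to $I$ in probability.

The image of the origin under $J(\eps)$ is $\sum_j\mathbf c_j(\xi_j-\xi_j')$, where the vectors $\mathbf c_j$ depend only on states and actions. On the event just described, expanding \eqref{e:J} gives
\[
\mathbf c_k=(\eps\|e_k\|)^2D+O(u^4)+o_P(1).
\]
For small $u$, it follows that $\|\mathbf c_k\|\ge cu^2$ with probability at least $c(\eps/u)^\kappa$. Given the states and actions, the terms of the sum are independent and symmetric. The sum is therefore at least as large in norm as its $k$th term, with probability at least $1/2$ given that term. So, uniformly in small $\eps$, $\nu_\eps$ gives mass at least $c_u$ to the closed set of maps that move the origin by at least $c_u$. This passes to the limit.
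\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gtd}]
We have verified \textbf{(A1)--(A3)}, and Corollary~\ref{c:ode} gives sufficiency. Suppose now that $\ell<1$. Given any sequence of times $n$, pass to a subsequence along which the jump measures of the symmetrized problem converge. Fix $t$ and let $n'=r(n-\lceil t/\sigma(n)\rceil)$. Obtain $\theta_n'$ by replacing $\xi_k$ with $\xi_k'$ for $k\ge n'$.

Given the states, the actions and the rewards before $n'$, the vectors $\theta_n$ and $\theta_n'$ are i.i.d. Their difference is the iterate of the symmetrized problem started from zero at time $n'$. By Theorem~\ref{t:main},
\begin{equation}\label{e:sym}
\theta_n-\theta_n'\ \Rightarrow\ \tilde\vartheta_t,
\end{equation}
where the tilde marks the symmetrized limit process.

By Lemma~\ref{l:nondeg}, some bounded set of maps that move the origin by at least $c$ has positive jump rate. For small $t$, with positive probability exactly one jump from this set occurs in $[0,t]$, while the drift and all other jumps have small total variation. On this event $\tilde\vartheta_t\neq0$. If $\theta_n$ converged in probability to a constant, so would $\theta_n'$, contradicting \eqref{e:sym}.
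\end{proof}

\section{The Standard Counterexamples}\label{s:ex}

A \emph{star problem} has a distinguished state $*$ and two actions. The solid action leads to $*$. The dotted action leads to another state, drawn from a fixed law. The target policy is always solid, and the behaviour policy is solid with probability $p$. We assume \textbf{(B2)}. Two cases are of special interest.
\begin{itemize}
\item Baird's counterexample has $p=1/7$ and $\gamma=0.99$. The approximate values are $2\theta(s)+\theta(0)$ for $s\le6$ and $\theta(7)+2\theta(0)$ for $*=7$. The iterates move only within the span of the feature vectors, and \textbf{(B2)} holds on that span.
\item The $\theta\to f\theta$ problem has states $1$ and $*=2$, with $\phi(1)=1$ and $\phi(2)=f>0$. The experiments in \cite{thesis} use $f=2$, $p=1/2$. For $f=1$ and state-independent rewards, the iterates are those of a tabular problem with a single state.
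\end{itemize}
Throughout this section $\frac12<\beta<\alpha\le1$ and
\begin{equation}\label{e:bad}
\gamma\lambda>p^{(\alpha-\beta)/(2\alpha)}.
\end{equation}
Put $G=\gamma\lambda/p>1$. Then \textbf{(B3)} holds with $V\equiv1$ and $\kappa=\log(1/p)/\log G$. Condition \eqref{e:bad} says that $\mu=\kappa(\alpha+\beta)/2<\alpha$, so $\ell=0$. For $a(n)=1/n$ and $b(n)=n^{-2/3}$, it holds in Baird's counterexample when $\lambda\ge0.74$, and for $p=1/2$ when $\gamma\lambda\ge0.9$.

\subsection{The limiting process}
End a cycle at each dotted action. A cycle has $k$ solid steps with probability $(1-p)p^k$, and $\bar T=1/(1-p)$. Along these steps,
\[
e_j=G^je_*+O(1),\qquad e_*=p^{-1}\big(\phi(X_0)+\phi(*)/(G-1)\big)\ne0.
\]
Pass to a subsequence with $\eps G^i\to y_0\in[1,G]$ for integers $i\to\infty$. In a cycle with $i+1+j$ solid steps, the scaled trace norms, read backwards from the last one, tend to $y,y/G,y/G^2,\dots$, where $y=\|e_*\|y_0G^j$. The first step has vanishing weight, and all the others are loops at $*$. The limiting jump is thus \eqref{e:burst} along this geometric sequence of loops. Since $p=G^{-\kappa}$, the heights $y$ have intensity
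\begin{equation}\label{e:heights}
p(1-p)^2\sum_{j\in\mathbb Z}(y_0G^j)^{-\kappa}\,P\big(\|e_*\|y_0G^j\in\cdot\,\big).
\end{equation}

A jump moves $\theta$ parallel to $\phi(*)$. In the variables $z=\phi(*)^T\theta$ and $v$, the linear part of a step is $I+y_kO$. Here $O$ is off-diagonal and $O^2=\omega I$, with
\[
\omega=\gamma(1-\lambda)(1-\gamma)\|\phi(*)\|^2\ \text{ for TDC($\lambda$)},\qquad
\omega=-(1-\gamma)^2\|\phi(*)\|^2\ \text{ for GTD2($\lambda$)}.
\]
These matrices commute. So the jump is $z\mapsto F(y)z+B$, where $B$ is linear in the rewards of the loops and
\begin{equation}\label{e:F}
F(y)=\frac12\prod_{k\ge0}\big(1+\sqrt\omega\,yG^{-k}\big)+\frac12\prod_{k\ge0}\big(1-\sqrt\omega\,yG^{-k}\big).
\end{equation}
This is a power series in $\omega y^2$ with constant term $1$ and positive coefficients. For TDC($\lambda$), therefore, $F(y)>1$: every jump expands.

\subsection{Divergence of TDC($\lambda$)}

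\begin{theorem}\label{t:baird}
Run TDC($\lambda$) on a star problem, such as Baird's, under \eqref{e:bad}.
\begin{enumerate}[label=(\roman*)]
\item With noisy rewards, $|\phi(*)^T\theta_n|\to\infty$ in probability from every initial condition.
\item With zero rewards, start at time $n_0$ from a fixed $(\theta,w)$ with $\phi(*)^T\theta\ne0$. The probability that $\theta_n$ stays in a given bounded set tends to zero as $n_0\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
With zero rewards the limit is $z_t=z_0\prod_{u\le t}F(y_u)$, and $|z_t|\to\infty$ a.s. The steps before the first cycle have a vanishing effect. So (ii) follows from Theorem~\ref{t:main}.

For (i), take the subsequence and the copy $\theta_n'$ used in \eqref{e:sym}. Conditional independence and Jensen's inequality give
\[
\limsup_nP(|\phi(*)^T\theta_n|\le K)^2\le P(|\tilde z_t|\le2K),\qquad
\tilde z_t=\sum_{u\le t}B_u\prod_{u<u'\le t}F(y_{u'}).
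\]
Given the heights and the $|B_u|$, the signs of the $B_u$ are independent and symmetric. All the products are at least $1$. By Lemma~\ref{l:nondeg}, for some $c>0$ the number of terms with $|B_u|\ge c$ tends to infinity with $t$. The Littlewood--Offord inequality shows that $P(|\tilde z_t|\le2K)\to0$ as $t\to\infty$.
\end{proof}

With one feature we obtain an almost sure statement and the exact order of growth.

\begin{theorem}\label{t:explode}
Run TDC($\lambda$) on the $\theta\to f\theta$ problem under \eqref{e:bad}. Assume $\alpha\kappa>1$, which is automatic for $\alpha=1$. There are constants $c,C>0$ such that the event
\begin{equation}\label{e:explode}
\exp(cn^{1-\mu})\le|\theta_n|\le\exp(Cn^{1-\mu})\quad\text{for all large }n
\end{equation}
has the following probabilities.
\begin{enumerate}[label=(\roman*)]
\item If $\xi_n$ has a bounded density, it has probability one for every initial condition.
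\item With zero rewards and a start from $\theta\ne0$, $w=0$ at a large time $n_0$, it has probability at least $1-C\sum_{n\ge n_0}a(n)^\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bound.} Use successive windows from a cycle start $n'$ to $r(n'+\lceil1/\sigma(n')\rceil)$. There are $O(n^{1-\mu})$ of them before time $n$. By Lemma~\ref{l:growth}, the maxima of $\log\|\Psi\|$ over these windows have bounded conditional $\kappa'$th moments. Their sum is $O(n^{1-\mu})$ a.s., by the strong law following \eqref{e:vbe}. As $\eta$ decreases, this proves the upper bound.

\emph{An invariant cone.} Let $d_s=\phi(s)-\gamma f$, $g=\gamma(1-\lambda)f$ and $K=1+|d_1|/p$. In the coordinates $(\theta,K\theta-w)$, the linear part of step $n$, taken from state $s$, is
\[
P_n=\begin{pmatrix}1-a(n)e_n(d_s+gK)&a(n)e_ng\\[2pt]
b(n)\big(e_nd_s+K\phi(s)^2\big)-a(n)e_nK(d_s+gK)&\ 1-b(n)\phi(s)^2+a(n)e_nKg\end{pmatrix}.
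\]
In state $1$ we have $e_n\in\{0,1/p\}$, and in state $2$ we have $d_2>0$. In both cases $e_nd_s+K\phi(s)^2\ge c(1+e_n)$. So for large $n$ the lower left entry is at least $cb(n)e_n$. Moreover, there is $c_0>0$ such that, when $a(n)e_n\le c_0$, all entries are non-negative and $(P_n)_{11}\ge\exp(-Ca(n)e_n)$.

Since $P(e_n>u)\le Cu^{-\kappa}$ and $\sum_na(n)^\kappa<\infty$, we have $a(n)e_n\to0$ a.s. The probability that $a(n)e_n>c_0$ for some $n\ge n_0$ is at most $C\sum_{n\ge n_0}a(n)^\kappa$.

\emph{Growth in the cone.} Suppose that the bounds above hold from time $k$ on. The $(1,1)$ entry of a product of non-negative matrices is at least the product of the $(1,1)$ entries of its consecutive blocks. Consider the cycles inside $[n/2,n)$ with at least $\log_G(1/\eps(n))+C_1$ solid steps. If $C_1$ is large, the last two solid steps $j,j+1$ of such a cycle satisfy
\[
(P_{j+1}P_j)_{11}\ge c\,a(j+1)b(j)\,e_je_{j+1}\ge2.
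\]
Almost surely, for large $n$, all cycles with index between $0.6n/\bar T$ and $0.9n/\bar T$ lie in $[n/2,n)$. The number of long cycles among them is binomial with mean at least $cn\eps(n)^\kappa\asymp n^{1-\mu}$. By Chernoff's bound and the Borel--Cantelli lemma, it is eventually at least $cn^{1-\mu}$.

Take these pairs as blocks and all other steps singly. Since $\mu<\alpha$, we have $\sum_jj^{\mu-1}a(j)Ee_j<\infty$. Kronecker's lemma gives $\sum_{j\le n}a(j)e_j=o(n^{1-\mu})$ a.s. Therefore
\begin{equation}\label{e:cone}
(P_{n-1}\cdots P_k)_{11}\ge\exp(cn^{1-\mu})\quad\text{for all large }n.
\end{equation}
In (ii) the two initial coordinates $\theta$ and $K\theta$ have the same sign, so \eqref{e:cone} with $k=n_0$ proves the claim.

\emph{Noisy rewards.} Condition on the states and actions. Choose one of the pairs $k,k+1$ above, so late that the bounds hold from then on. The derivative of $(\theta_{k+1},w_{k+1})$ with respect to $\xi_k$ is $(a(k)e_k,b(k)e_k)$. One step later,
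\begin{align*}
\partial\theta_{k+2}/\partial\xi_k&=e_k\big[a(k)-a(k+1)e_{k+1}(d_2a(k)+gb(k))\big],\\
\partial w_{k+2}/\partial\xi_k&=e_k\big[b(k)(1-b(k+1)f^2)-b(k+1)d_2a(k)e_{k+1}\big].
\end{align*}
Along these pairs $b(k)e_{k+1}\to\infty$ and $a(k)e_{k+1}\to0$. For a late enough pair, the first derivative is thus negative and the second positive. Both cone coordinates are then negative. By \eqref{e:cone}, $\theta_n$ is an affine function of $\xi_k$ whose slope eventually exceeds $\exp(cn^{1-\mu})$ in modulus. The slope does not depend on any reward. Since $\xi_k$ has a bounded density, $|\theta_n|$ is below $n^{-2}$ times this modulus with conditional probability at most $Cn^{-2}$. The Borel--Cantelli lemma proves (i).
\end{proof}

\begin{remark}
The lock-in bounds of \cite{lockin,thesis} say that the probability of convergence to an attractor, from a start in its domain of attraction at time $n_0$, tends to one as $n_0\to\infty$. In part (ii) this probability tends to zero, although the origin is a global attractor of the o.d.e.\ whenever $A\neq0$.
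\end{remark}

\subsection{Convergence of GTD2($\lambda$) to a wrong point}

\begin{theorem}\label{t:wrong}
Consider the $\theta\to2\theta$ problem with reward $1$ for the solid action in state $1$ and reward $0$ otherwise. For any $\frac12<\beta<\alpha\le1$ there are $p$ and $\gamma=\lambda$ with the following properties. The o.d.e.\ of GTD2($\lambda$) has a globally asymptotically stable equilibrium $\theta^*>0$, and $\theta_n\to0$ in probability from every initial condition.
\end{theorem}
\begin{proof}
Fix $1<\kappa<2\alpha/(\alpha+\beta)$. For $G=e^h$ with $0<h<1$, take $p=G^{-\kappa}$ and $\gamma=\lambda=G^{(1-\kappa)/2}$. Then \eqref{e:bad} holds. We have $\bar b=1-p$ and $Ee_n=E\phi_n/(1-\gamma^2)$ in stationarity, so
\[
A=E\phi_n^2-\frac{2\gamma}{1+\gamma}E\phi_n>0.
\]
Hence $\theta^*>0$.

The loops at $*$ carry no reward, so the limiting jumps are $\theta\mapsto F(y)\theta$. The point mass at zero is therefore stationary. By Theorem~\ref{t:long}, it remains to show that $E\log|\Gamma_1|<0$ for every $y_0$.

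Put $z_j=\sqrt{|\omega|}\,|e_*|y_0G^j$. By \eqref{e:heights} and \eqref{e:F}, $E\log|\Gamma_1|$ is a positive multiple of
\[
\frac12\sum_{j}z_j^{-\kappa}\sum_{k\ge0}\log(1+z_{j-k}^2)\ +\ \sum_jz_j^{-\kappa}\log\Big|\cos\sum_{k\ge0}\arctan z_{j-k}\Big|.
\]
The first part equals $\frac12(1-G^{-\kappa})^{-1}\sum_lz_l^{-\kappa}\log(1+z_l^2)$, which is at most $Ch^{-2}$. Every term of the second part is non-positive. There are at least $\lfloor(\log2)/h\rfloor$ indices with $z_j/(1-G^{-1})\in[\frac12,1]$. For these, $z_j\le h$ and the angle lies in $[\frac14,1]$. So for small $h$ the second part is at most $-ch^{-1-\kappa}$. The constants depend only on $\kappa$. Since $\kappa>1$, the total is negative for small $h$, uniformly in $y_0$.
\end{proof}

\section{Conclusion}
With an integrable state-dependent Lipschitz constant, the mean vector fields need not determine the behaviour of a two time-scale algorithm. The slower iterate follows \eqref{e:Phi}, and its stability and long-run law can be decided by rare bursts. For gradient TD this imposes an upper limit on the separation of the time-scales, namely $\beta/\alpha>2/\kappa-1$. Since $E[\rho_n^\kappa\mid X_n]\le\rho_{\max}^{\kappa-1}$, a verifiable sufficient condition for this inequality is
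\[
\gamma\lambda\,\rho_{\max}^{(\alpha-\beta)/(2\alpha)}<1.
\]
The star problems show that this condition cannot be improved in terms of $\rho_{\max}$ alone.

We have not treated nonlinear recursions, target policies with full support, or the case $\alpha=1$ with $\kappa(1+\beta)\ge2$. The nonlinear case seems the most interesting. The faster iterate reaches size $\sqrt{b(n)/a(n)}$ during a jump, so one expects the jumps to be governed by the vector fields at infinity.

\appendix
\section{Standard results used in the proofs}

\paragraph{Products of matrices.} Replacing one factor at a time gives
\begin{equation}\label{e:tele}
\Big\|\prod_i(I+D_i)-\prod_i(I+D_i')\Big\|\le\exp\Big(\sum_i\max(\|D_i\|,\|D_i'\|)\Big)\sum_i\|D_i-D_i'\|.
\end{equation}

\paragraph{Martingale moments.} For martingale differences $d_i$ and $1<u\le2$, the inequalities of Doob and von Bahr--Esseen \cite{vbe} give
\begin{equation}\label{e:vbe}
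E\max_j\Big|\sum_{i\le j}d_i\Big|^u\le C_u\sum_iE|d_i|^u.
\end{equation}
If $\sup_iE|d_i|^u<\infty$, then $\sum_id_i/i$ converges a.s., and so $j^{-1}\sum_{i\le j}d_i\to0$ a.s.

\paragraph{Markov renewal theorem \cite{alsmeyer}.} Let $(X_k,\Upsilon_k)$ be a non-arithmetic Markov random walk over a finite irreducible chain, with bounded increments, stationary law $\tilde\pi$ and drift $\upsilon>0$. If each $z(s,\cdot)$ is directly Riemann integrable, then for every initial state
\[
\lim_{t\to\infty}E\sum_{k\ge0}z(X_k,t-\Upsilon_k)=\frac1\upsilon\sum_s\tilde\pi(s)\int_\R z(s,u)\,du.
\]

\paragraph{Littlewood--Offord inequality \cite{erdos}.} A sum of $j$ real numbers of modulus at least $c$, taken with independent symmetric signs, lies in any given interval of length $c$ with probability at most $j^{-1/2}$.

\end{document}
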